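# A TRUNCATED GAUSS-NEWTON METHOD FOR ANALYTIC SYSTEMS UNDER HÄUSSLER'S CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-local theorems for the Gauss-Newton method under Häussler's residual condition also require a Jacobian of constant rank and a majorant condition. For real analytic systems we remove both requirements. Häussler's condition, with any constant $\kappa<1$, makes every stationary point a local least squares solution, however singular the Jacobian and whatever the residual. The Gauss-Newton method, with a suitable truncation at an arbitrarily small threshold, converges with full steps from a whole neighborhood of every such point. With a sufficiently small constant damping, it converges from every point of a compact component of a sublevel set and attains the least residual on that component. The neighborhoods and the damping bound are not explicit. Examples show that local convergence can fail without truncation, for $C^\infty$ systems, and under the classical curvature bound in place of Häussler's condition.

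**MSC 2010.** 65H10, 65K10, 49M15, 32B20.

**Keywords.** Gauss-Newton method, least squares problem, Häussler's condition, singular solution, semilocal convergence, Lipschitz stratification.

## 1. INTRODUCTION

Consider a real analytic map $F:D\to\mathbb R^m$ on an open set $D\subseteq\mathbb R^n$, and the problem

$$\min_{x\in D}\|F(x)\|^2. \tag{1.1}$$

The Gauss-Newton method for (1.1) is

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k), \tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse. Häussler [12] proved a Kantorovich-type theorem for (1.2) on the class of systems satisfying

$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|,\qquad x,y\in D, \tag{1.3}$$

for some $\kappa\in[0,1)$. His criterion was weakened and generalized in [13, 16, 3, 9]. Argyros and George [2], whose paper is our starting point, introduced a center majorant function in order to extend the method to more members of this class.

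These results, like the theory of analytic systems in [8], work in a ball on which $F'$ has constant rank and $\|F'(x)^\dagger\|$ is controlled by a majorant. They do not cover a neighborhood of a solution at which the rank drops. Moreover, they conclude that the limit is stationary, whereas (1.1) asks for a minimizer.

Other approaches to rank deficiency impose other forms of regularity. Examples are a nondegenerate leading term [10], semiregularity [22], the tangential cone condition [11] and, for nonzero residuals, a local error bound [4, 5]. Łojasiewicz's inequality needs none of these, but it applies to methods that enforce a strong descent condition [1].

We ask what follows from (1.3) alone. Write $F'(x)=\sum_i\sigma_iu_iv_i^*$, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$, and put $c_i=\langle F(x),u_i\rangle$. The step in (1.2) is $\sum_i(c_i/\sigma_i)v_i$. Fix any $\tau\in(0,1]$, and let $s_\tau(x)$ be this sum without the terms for which **both**

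$$\sigma_i<\tau\sigma_1\qquad\text{and}\qquad |c_i|<\tau\max_j|c_j|. \tag{1.4}$$

We study the iteration

$$x_{k+1}=x_k-\lambda s_\tau(x_k),\qquad 0<\lambda\le1. \tag{1.5}$$

For $\lambda=1$ it coincides with (1.2) as long as $\|F'(x_k)\|\,\|F'(x_k)^\dagger\|\le1/\tau$. For analytic $F$ satisfying (1.3), we prove the following.

* Every stationary point of (1.1) is a local minimizer. On a compact connected component of a sublevel set, all stationary points have the same residual vector and minimize $\|F\|$ over the component.
* Method (1.5), in particular with $\lambda=1$, converges to a local minimizer from all points near any stationary point. On a compact set of starting points, it suffices that $\|F'(x_0)^\dagger F(x_0)\|$ be small enough. No bound on $\|F'(x_0)^\dagger\|$ is needed.
* For small enough $\lambda$, method (1.5) converges from every point of such a component and attains the least residual on it.

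The result is specific to condition (1.3). At a solution of full rank, local convergence is governed by the product of residual and curvature [21]. At a singular solution, an arbitrarily small value of this product can destroy convergence (Example 4.4). We show that (1.3) is more rigid than a curvature bound: to leading order, it confines the effect of the residual to the range of the Jacobian at the solution (Proposition 3.4).

No convergent majorizing sequence can prove the result, because the iterates may have infinite total length (Example 4.6). We construct a Lyapunov function instead, using Lipschitz stratifications. Lai and Song [15] have used such stratifications, together with quasiconvex pieces, to study subgradient sequences with small steps; see also [7].

Section 2 collects the geometric tools. Section 3 contains the convergence analysis, and Section 4 gives special cases and examples.

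## 2. BACKGROUND

Norms are Euclidean, and $U(x,\rho)$ is the open ball of center $x$ and radius $\rho$. The letter $C$ denotes constants that may change from line to line. We write

$$J=F'(x),\qquad P=JJ^\dagger,\qquad H=PF(x),\qquad r=F(x)-H,$$

and display the argument $x$ when needed. Thus $P$ is the orthogonal projection onto $\operatorname{Im}J$, and $x$ is stationary for (1.1) exactly when $H(x)=0$.

We use three known facts about subanalytic sets. The first is the curve selection lemma. See [6] for the general theory.

**Lemma 2.1.** *If $x^*$ lies in the closure of a subanalytic set $E$, there is an analytic arc $x(t)$ with $x(0)=x^*$ and $x(t)\in E$ for small $t>0$.*

**Lemma 2.2.** [14, 18, 19, 20] *Let $X\subset\mathbb R^N$ be compact and subanalytic. Let finitely many compact subanalytic subsets be given, one of them being $\{0\}$. There are compact subanalytic sets $X^0\subseteq X^1\subseteq\dots\subseteq X^N=X$ such that $X^0$ is finite and each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional submanifold. The components of these manifolds and the points of $X^0$ are called strata, and each given subset is a union of strata.*

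*Let $T_q$ be the tangent space at $q$ to the stratum containing $q$, and call a vector field $v$ tangent if $v(q)\in T_q$ throughout its domain. The sets $X^j$ can be chosen so that, for $j\ge1$:*

(a) *if $q\in X^j\setminus X^{j-1}$ and $e\in T_q$, there is a tangent field $\zeta$ on $X$ with $\zeta(q)=e$ and Lipschitz constant at most $C\|e\|/\operatorname{dist}(q,X^{j-1})$;*

(b) *$X^j\setminus X^{j-1}$ is a finite union of sets $\Gamma$ such that any $p,q\in\Gamma$ are joined in $\Gamma$ by an arc of length at most $C\|p-q\|$.*

This is a Lipschitz stratification in the sense of Mostowski; its existence is proved in [20] and [18, Theorem 2.6]. Item (a) is the extension property [19, Proposition 1.5], applied to the field equal to $0$ on $X^{j-1}$ and to $e$ at $q$. Item (b) is Kurdyka's decomposition [14].

**Lemma 2.3.** [6, Theorem 0.1 and Corollary 4.9] *Let $Y$ be a compact subanalytic subset of a Euclidean space, and let finitely many linear forms $l$ be given. Then $Y$ is the image of a compact analytic manifold under an analytic map $\pi$ such that, in suitable coordinates near each point, every $l\circ\pi$ is either zero or a monomial times a nonvanishing analytic function.*

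Finally, define

$$\omega(h)=\tfrac12\|h\|^2\log\frac1{\|h\|}+\tfrac14\|h\|^2,\qquad \Omega(h)=\nabla\omega(h)=h\log\frac1{\|h\|},$$

with $\omega(0)=0$ and $\Omega(0)=0$.

**Lemma 2.4.** *The remainder $R(b,h)=\omega(b+h)-\omega(b)-\langle\Omega(b),h\rangle-\omega(h)$ satisfies*

$$-C\|h\|(\|b\|+\|h\|)\le R(b,h)\le C\|h\|^2.$$

*Proof.* When $(b,h)$ is multiplied by $t>0$, the terms containing $\log t$ cancel. So $R$ is homogeneous of degree two, and we may take $\|h\|=1$. For $\|b\|\le2$, $R$ is bounded. For $\|b\|>2$, use Taylor's formula and the bounds $-(1+\log\|z\|)I\preceq\nabla^2\omega(z)\preceq0$, valid for $\|z\|\ge1$. □

## 3. SEMI-LOCAL CONVERGENCE ANALYSIS

Throughout this section we assume:

(A) $F:D\to\mathbb R^m$ is real analytic and satisfies (1.3) with $\kappa\in[0,1)$.

The proof applies to a family of steps that includes $s_\tau$.

**Definition 3.1.** Let $\gamma\in(0,1]$. Given numbers $\varphi_i\in[0,1]$, put

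$$s=\sum_i\varphi_i\frac{c_i}{\sigma_i}v_i,\qquad w=\sum_i\varphi_i\frac{c_i}{\sigma_i^2}u_i,$$

so that $s=J^*w$. The step $s$ is *$\gamma$-admissible* at $x$ if

$$\langle H,w\rangle\ge\gamma\|H\|\|w\|\qquad\text{and}\qquad\|Js\|\ge\gamma\|H\|. \tag{3.1}$$

**Lemma 3.2.** *The step $s_\tau(x)$ is $(\tau^2/m)$-admissible.*

*Proof.* We may assume $H\ne0$. Let $c=\max_j|c_j|$, so $c\ge\|H\|/\sqrt m$. A term with $|c_j|=c$ is retained. Hence $\|Js\|\ge c$ and $\langle H,w\rangle=\|s\|^2\ge c^2/\sigma_1^2$.

A retained index satisfies $|c_i|\ge\tau c$ or $\sigma_i\ge\tau\sigma_1$. In both cases $c|c_i|/\sigma_i^2\le\|s\|^2/\tau^2$. Therefore $\|H\|\|w\|\le m\|s\|^2/\tau^2$. □

### Consequences of Häussler's condition

Define the symmetric matrices

$$B_x=\sum_{i=1}^m r_i(x)\nabla^2F_i(x),\qquad S_x=(J^\dagger)^*B_xJ^\dagger.$$

**Lemma 3.3.** *The maps $r$ and $H$ are continuous on $D$. If the rank of $F'$ is constant near $x$, then*

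$$\|S_x\|\le\kappa,\qquad J^*S_xJ=B_x,\qquad (P'(x)u)\,r(x)=S_xJu=JKu\quad(u\in\mathbb R^n),$$

*for a matrix $K=K_x$ with $\|K\|\le\kappa$.*

*Proof.* As $y\to x$, we have $F(y)=r(x)+J(y)J(x)^\dagger F(x)+o(1)$. Applying $I-P(y)$ gives

$$r(y)=r(x)-P(y)r(x)+o(1).$$

By (1.3), $\|P(y)r(x)\|\le\kappa\|J(y)\|\|x-y\|$. This proves continuity.

If the rank is locally constant, the map $y\mapsto J(y)^\dagger r(x)$ is smooth near $x$ and vanishes at $x$. Its derivative $K$ at $x$ has norm at most $\kappa$. Differentiate the identities

$$P(y)r(x)=J(y)J(y)^\dagger r(x),\qquad J(y)^*r(x)=J(y)^*J(y)J(y)^\dagger r(x)$$

at $y=x$. This gives $(P'(x)u)r(x)=JKu$ and $B_x=J^*JK$.

Since $B_x$ is symmetric, it vanishes on $\operatorname{Ker}J$. Hence $S_xJ=JK$ and $J^*S_xJ=B_x$. Finally, $S_x^j=JK^jJ^\dagger$ for $j\ge1$, so the symmetric matrix $S_x$ has spectral radius at most $\kappa$. □

For a stationary point $x^*$, we put

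$$G(x)=F(x)-F(x^*),\qquad A=F'(x^*),\qquad \Pi=AA^\dagger,\qquad S=S_{x^*}.$$

Notice that $S=\Pi S\Pi$. Thus $S$ acts only on $\operatorname{Im}A$, although $\operatorname{Im}J(x)$ may have a much larger dimension at nearby points.

**Proposition 3.4.** *If $x^*$ is stationary, then $\|S\|\le\kappa$. For every $\varepsilon>0$ there is a neighborhood of $x^*$ on which*

$$\|H(x)-(I+S)G(x)\|\le\varepsilon\|G(x)\|. \tag{3.2}$$

*Proof.* Work in a small ball about $x^*$. Let $\varrho$ be the largest rank of $F'$ on this ball, and let $D_0$ be the dense open subset where it is attained. The case $\varrho=0$ is trivial. On $D_0$,

$$\prod_{i\le\varrho}(\sigma_i^2I-JJ^*)=\Big(\prod_{i\le\varrho}\sigma_i^2\Big)(I-P).$$

The elementary symmetric functions of the $\sigma_i^2$ are analytic on the ball. So on $D_0$ the entries of $P$ are quotients of analytic functions, with a common denominator that is positive there.

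We first show that

$$\Pi S_x\to S\qquad\text{as }x\to x^*,\ x\in D_0. \tag{3.3}$$

By Lemma 3.3,

$$S_x\Pi=S_xJA^\dagger+o(1)=AK_xA^\dagger+o(1),$$

so $(I-\Pi)S_x\Pi\to0$. Also $\Pi S_x\Pi=(A^\dagger)^*B_xA^\dagger+o(1)$, which tends to $S$ because $r$ is continuous. Thus $S_x\Pi\to S$. Transposing gives (3.3), and $\|S\|\le\kappa$ follows.

Next let $W=\operatorname{span}\{r(x):x\in D\}$. Choose a basis of $W$ consisting of values of $r$ and apply (1.3) to each. We obtain

$$\|J(y)^\dagger e\|\le C\|e\|\qquad(e\in W,\ y\text{ near }x^*). \tag{3.4}$$

Here we have used (1.3) for pairs of points that are not close to each other.

Suppose that (3.2) fails at points of $D_0$ arbitrarily near $x^*$. Such points form a semianalytic set, so Lemma 2.1 gives an analytic arc $x(t)$ of them. Along the arc, $P$ is meromorphic and bounded. It therefore extends analytically to $t=0$, with some value $P_0$.

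The functions $G$ and $H$ are then analytic in $t$, vanish at $t=0$, and are not both identically zero. Write

$$G=t^pg+O(t^{p+1}),\qquad H=t^ph+O(t^{p+1}),\qquad p\ge1,\quad(g,h)\ne(0,0).$$

By the choice of the arc,

$$\|h-(I+S)g\|\ge\varepsilon\|g\|. \tag{3.5}$$

From $P\dot G=\dot G$ and $PH=H$ we get $P_0(h-g)=h-g$. Moreover $h-g\in W$, because $H-G=r(x^*)-r(x)$. By (3.4), $J^\dagger(h-g)$ stays bounded along the arc. Consequently

$$h-g=\lim_{t\downarrow0}JJ^\dagger(h-g)\in\operatorname{Im}A.$$

On the other hand, differentiating $H=PF$ and using Lemma 3.3 gives

$$\dot H-\dot G=\dot Pr+\dot PH=S_x\dot G+O(t^p).$$

Apply $\Pi$, divide by $pt^{p-1}$ and use (3.3). The result is $h-g=\Pi(h-g)=Sg$. Now (3.5) forces $g=0$, and then $h=0$, a contradiction.

So (3.2) holds on $D_0$ near $x^*$. It extends to the remaining points by continuity of $H$. □

In particular, $\|H\|$ and $\|G\|$ are comparable near $x^*$, and the stationary points near $x^*$ are exactly the zeros of $G$.

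**Proposition 3.5.** (a) *Near a stationary point $x^*$,*

$$\|F(x)\|^2\ge\|F(x^*)\|^2+\tfrac{1-\kappa}2\|F(x)-F(x^*)\|^2.$$

(b) *Let $\mathcal L$ be a compact connected component of a set $\{x\in D:\|F(x)\|\le b\}$. Then $\mathcal L$ contains stationary points, $F$ takes the same value at all of them, and they minimize $\|F\|$ over $\mathcal L$.*

*Proof.* (a) Otherwise the inequality fails along an analytic arc issuing from $x^*$. On that arc $G=t^pg+O(t^{p+1})$ with $g\ne0$. By (3.2),

$$\tfrac{d}{dt}\|F\|^2=2\langle H,\dot G\rangle=2pt^{2p-1}\big(\langle(I+S)g,g\rangle+o(1)\big).$$

Integration gives $\|F\|^2-\|F(x^*)\|^2\ge(1-\kappa-o(1))\|G\|^2$, a contradiction.

(b) The stationary points in $\mathcal L$ form a compact set on which $F$ is locally constant. Split it into the finitely many compact sets $Z_j$ on which $F$ takes its different values.

The descending gradient flow of $\|F\|^2$ preserves $\mathcal L$. The limit set of a trajectory is nonempty, connected and stationary, so it lies in one $Z_j$.

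By (a) and the remark after Proposition 3.4, $Z_j$ has a compact neighborhood in $\mathcal L$ on which $\|F\|$ is minimal exactly on $Z_j$ and which contains no other stationary point. Trajectories that start close enough to $Z_j$ cannot leave this neighborhood. The basins of the $Z_j$ are therefore relatively open, and they partition $\mathcal L$. As $\mathcal L$ is connected, there is only one. Since $\|F\|$ does not increase along trajectories, the last assertion follows. □

### A substitute for the majorant function

Let $X$ be stratified as in Lemma 2.2, and let $N_q$ be the orthogonal projection onto $T_q^\perp$. A tangent field $v$ on $E\subseteq X$ will be called *$C$-expanding* if

$$\|v(p)-v(q)-\Omega(p-q)\|\le C\|p-q\|\qquad(p,q\in E).$$

**Lemma 3.6.** *For each $k$ there is $C_k$ such that every subset of $X$ with at most $k$ points carries a $C_k$-expanding field.*

*Proof.* There are finitely many choices for the dimensions $j_1,\dots,j_k$ of the strata containing the points $q_1,\dots,q_k$. Fix one. Apply Lemma 2.3 to $Y=X^{j_1}\times\dots\times X^{j_k}$, taking as linear forms the coordinates of all differences $q_a-q_b$. Cover the resulting manifold by finitely many charts, each relatively compact in a chart provided by that lemma.

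In such a chart, consider the bounded field

$$\theta=\sum_it_i\log(1/|t_i|)\,\partial/\partial t_i.$$

If $f=t^\alpha e(t)$ with $e$ nonvanishing, then

$$\theta f=f\log(1/|f|)+f\,(\log|e|+\theta e/e)=f\log(1/|f|)+O(|f|).$$

With the convention $0\log(1/0)=0$, this also holds where some $t_i$ vanish.

Choose $t$ with $\pi(t)=(q_1,\dots,q_k)$, and put $(v(q_1),\dots,v(q_k))=\pi'(t)\theta(t)$. The product of the strata containing the $q_a$ is open in $Y$, so $\pi$ maps a neighborhood of $t$ into it. Hence $v$ is tangent.

For $h=q_a-q_b$, the $i$-th coordinate of $v(q_a)-v(q_b)$ is $h_i\log(1/|h_i|)+O(|h_i|)$. Since $|h_i|\log(\|h\|/|h_i|)\le\|h\|$, the field is expanding with a uniform constant. □

We now pass from finite sets to a single function on $X$. The extension by an infimum is modelled on McShane's formula [17].

**Proposition 3.7.** *There are a function $V:X\to\mathbb R$ with $V(0)=0$, a tangent field $\xi$ on $X$, and constants $a$ and $C_k$ such that:*

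(i) *for all $x,z\in X$,*
$$V(z)\le V(x)+\langle\xi(x),z-x\rangle+\omega(z-x)+a\|z-x\|^2;$$

(ii) *if $E\subseteq X$ has at most $k$ points and $x\in E$, then $E$ carries a $C_k$-expanding field $v$ with $v(x)=\xi(x)$.*

*Proof.* We define $V$ and $\xi$ on a finite increasing sequence of sets $Y$. At each stage, (i) will hold for $x,z\in Y$, and (ii) will hold for $x\in Y$ and arbitrary $E\subseteq X$. Since $T_0=\{0\}$, applying (ii) to $E=\{0,q\}$ gives

$$\xi(q)=\Omega(q)+O(\|q\|). \tag{3.6}$$

In particular, $\xi$ is bounded at each stage.

On $Y=X^0$ take $V=0$ and $\xi=0$. Then (i) holds for large $a$ because $X^0$ is finite, and (ii) is Lemma 3.6.

Suppose now that $X^{j-1}\subseteq Y\subseteq X^j$, and let $\Gamma$ be one of the sets in Lemma 2.2(b). It suffices to extend the construction to $Y\cup\Gamma$. For $q\in Y$ set

$$\psi_q(z)=V(q)+\langle\xi(q),z-q\rangle+\omega(z-q)+(a+1)\|z-q\|^2.$$

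By (i), and by (ii) for $E=\{q,z\}$,

$$V(z)\le\psi_q(z)-\|z-q\|^2\quad(z\in Y),\qquad \|N_z\nabla\psi_q(z)\|\le C\|z-q\|\quad(z\in X). \tag{3.7}$$

For $x\in\Gamma\setminus Y$ define

$$V(x)=\inf_{q\in Y}\psi_q(x).$$

Then (i) continues to hold, with $a+1$, whenever its base point lies in $Y$. Fix $x\in\Gamma\setminus Y$ and put $d=\operatorname{dist}(x,X^{j-1})>0$. The constants below do not depend on $x$.

*Step 1: only nearby points $q$ matter.* Let $p\in X^{j-1}$ be nearest to $x$. Then $h=x-p$ is orthogonal to $T_p$, and hence to $\xi(p)$. By (3.7) and Lemma 2.4,

$$\begin{aligned}\psi_q(x)-\psi_p(x)&=\psi_q(p)-V(p)+\langle\nabla\psi_q(p),h\rangle+R(p-q,h)\\&\ge\|p-q\|^2-Cd\,(\|p-q\|+d).\end{aligned}$$

So the infimum is finite, and it may be restricted to points $q$ with $\|x-q\|\le Cd$. We consider only such $q$ from now on.

*Step 2: $\Gamma$ is nearly flat.* We claim that

$$\|N_x(z-x)\|\le C\|z-x\|^2/d\qquad(z\in\Gamma). \tag{3.8}$$

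Join $x$ to $z$ by an arc as in Lemma 2.2(b). If its length exceeds $d/2$, then $d\le C\|z-x\|$ and (3.8) is immediate. Otherwise let $e\in T_y$ be the unit tangent at a point $y$ of the arc, and take $\zeta$ from Lemma 2.2(a) with $\zeta(y)=e$. Then

$$\|N_xe\|=\|N_x(\zeta(y)-\zeta(x))\|\le C\|y-x\|/d.$$

Integrating along the arc proves (3.8).

*Step 3: proof of (i) at $x$.* Put $g_q=\nabla\psi_q(x)$. Lemma 2.4 gives

$$\psi_q(z)\le\psi_q(x)+\langle g_q,z-x\rangle+\omega(z-x)+C\|z-x\|^2.$$

We remove the normal part of $g_q$, whose norm is at most $C\|x-q\|$ by (3.7). For $z\in Y$,

$$\langle N_xg_q,z-x\rangle\le C(\|z-q\|+\|z-x\|)\|z-x\|\le\|z-q\|^2+C\|z-x\|^2,$$

and the term $\|z-q\|^2$ is absorbed by the first inequality in (3.7). For $z\in\Gamma$, the same inner product is at most $C\|z-x\|^2$ by Step 1 and (3.8). Thus, for every $z\in Y\cup\Gamma$,

$$V(z)\le\psi_q(x)+\langle(I-N_x)g_q,z-x\rangle+\omega(z-x)+C\|z-x\|^2.$$

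Let $q$ run through a minimizing sequence along which the bounded vectors $(I-N_x)g_q$ converge. Define $\xi(x)\in T_x$ as their limit. This proves (i).

*Step 4: proof of (ii) at $x$.* Choose $q$ in this sequence with $\|\xi(x)-(I-N_x)g_q\|\le d$. Given $E\ni x$, the induction hypothesis provides an expanding field $v$ on $E\cup\{q\}$ with $v(q)=\xi(q)$. Then $\|v(x)-g_q\|\le Cd$, where $C$ may now depend on $k$.

As $v(x)\in T_x$, the vector $e=\xi(x)-v(x)\in T_x$ has norm at most $Cd$. By Lemma 2.2(a), $e=\zeta(x)$ for a tangent field $\zeta$ with Lipschitz constant at most $C$. The field $v+\zeta$ satisfies (ii). □

**Corollary 3.8.** *Let $x^*=0$, and let $M$ be a symmetric positive semidefinite $m\times m$ matrix. Put*

$$\langle u,u'\rangle_x=\langle u,u'\rangle+\langle MJu,Ju'\rangle,\qquad\|u\|_x^2=\langle u,u\rangle_x.$$

*On some ball $U(0,\rho)$, $\rho<1$, there are a function $V$ and a vector field $\eta$ such that $\|\eta(x)\|_x\to0$ as $x\to0$ and, whenever $x$ and $x-s$ lie in the ball,*

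$$C^{-1}\omega(x)\le V(x)\le C\omega(x), \tag{3.9}$$

$$V(x-s)\le V(x)-\langle\eta(x),s\rangle_x+\tfrac12\|s\|_x^2\log(1/\|s\|)+C\|s\|^2, \tag{3.10}$$

$$\|J\eta(x)-\Omega(G(x))\|\le C\|G(x)\|. \tag{3.11}$$

*Proof.* Put $\Phi(x)=(x,M^{1/2}G(x))$. As $x$ ranges over a small closed ball, the points $(\Phi(x),0)$ and $(\Phi(x),G(x))$ describe two compact subanalytic sets. Stratify their union compatibly with both sets and with $\{0\}$, and apply Proposition 3.7.

Write $V(x)$ for the value of the resulting function at $(\Phi(x),0)$. Since $\xi$ is tangent, its value there has the form $(\Phi'(x)\eta(x),0)$. Observe that $\|\Phi'(x)u\|=\|u\|_x$ and that $\Phi$ is bi-Lipschitz. By (3.6), $\|\eta(x)\|_x\to0$.

Apply (i) to the pair $0,q$ in both orders and use (3.6). The value of the function at $q$ is then $\omega(q)+O(\|q\|^2)$. This gives (3.9) for small $\rho$.

Inequality (3.10) follows from (i) and $\Phi(x-s)-\Phi(x)=-\Phi'(x)s+O(\|s\|^2)$.

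Finally, apply (ii) to the two points lying over $x$, with prescribed value at $(\Phi(x),0)$. The vector at the other point is tangent, so it equals $(\Phi'(x)u,Ju)$ for some $u$. The expanding property gives $u-\eta(x)=O(\|G\|)$ and $Ju-\Omega(G)=O(\|G\|)$. This proves (3.11). □

### Convergence of the iteration

Proposition 3.4 allows us to choose $M$ so as to absorb the effect of the residual, for every $\kappa<1$ and every $\gamma>0$.

**Lemma 3.9.** *Let $x^*$ be stationary and $\gamma\in(0,1]$. There are $\Lambda\ge0$ and $\mu>0$ such that, with $M=\Lambda(\Pi+S)$, every $\gamma$-admissible step at a point near $x^*$ satisfies*

$$2\langle G,w+MJs\rangle-\|s\|_x^2\ge\mu\|G\|\|w\|. \tag{3.12}$$

*Proof.* The matrix $M$ is positive semidefinite because $S=\Pi S\Pi$ and $\|S\|\le\kappa$. Let $L>0$ bound $\|J\|$ near $x^*$, and put $z=Js$. Definition 3.1 gives

$$\|s\|^2\le\langle H,w\rangle,\qquad\|z\|\le\|H\|,\qquad\gamma\|H\|\le\|z\|\le L^2\|w\|. \tag{3.13}$$

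Let $\Pi_x$ be the projection onto the span of the first $\operatorname{rank}A$ vectors $u_i$. As $x\to x^*$, the corresponding singular values stay away from zero and the others tend to zero. Hence $\Pi_x\to\Pi$. For $y=\Pi_xz$ we have

$$\|\Pi_xw\|\le C\|y\|,\qquad\langle H,y\rangle\ge\|y\|^2,$$

the latter because $\varphi_i\ge\varphi_i^2$. The $o$-terms below refer to $x\to x^*$ and are uniform over admissible steps.

By Proposition 3.4, $G=H-SG+o(\|H\|)$. Also

$$\langle SG,w\rangle=\langle SG,\Pi_xw\rangle+o(\|H\|\|w\|).$$

With (3.1) and (3.13), this yields a constant $C_1$ such that

$$2\langle G,w\rangle-\|s\|^2\ge(\gamma-o(1))\|H\|\|w\|-C_1\|H\|\|y\|. \tag{3.14}$$

The same proposition gives $(\Pi+S)G=\Pi H+o(\|H\|)$. Therefore

$$\begin{aligned}2\langle(\Pi+S)G,z\rangle-\langle(\Pi+S)z,z\rangle&\ge2\langle H,y\rangle-(1+\kappa)\|y\|^2-o(\|H\|\|w\|)\\&\ge(1-\kappa)\|y\|^2-o(\|H\|\|w\|).\end{aligned}\tag{3.15}$$

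Choose $\Lambda=C_1^2L^2/(2\gamma^2(1-\kappa))$. By (3.13),

$$C_1\|H\|\|y\|\le\frac{\gamma^2}{2L^2}\|H\|^2+\Lambda(1-\kappa)\|y\|^2\le\frac\gamma2\|H\|\|w\|+\Lambda(1-\kappa)\|y\|^2.$$

Adding $\Lambda$ times (3.15) to (3.14) shows that the left side of (3.12) is at least $(\gamma/2-o(1))\|H\|\|w\|$. Since $\|H\|$ and $\|G\|$ are comparable, the lemma follows. □

**Lemma 3.10.** *Let $x^*=0$ be stationary. Take $M$ from Lemma 3.9, and $V$ and $\rho$ from Corollary 3.8. There are $\rho_1\in(0,\rho)$ and $\nu>0$ such that, if $\|x\|<\rho_1$, $s$ is $\gamma$-admissible at $x$ and $0<\lambda\le1$, then $\|x-\lambda s\|<\rho$ and*

$$V(x-\lambda s)\le V(x)-\nu\lambda\|G(x)\|^2. \tag{3.16}$$

*Proof.* If $G(x)=0$, then $H(x)=0$ and $s=0$. Otherwise put $\ell=\log(1/\|G(x)\|)$, which tends to infinity as $x\to0$.

Write $\hat s=\lambda s$ and $\hat w=\lambda w$. As $\lambda^2\le\lambda$, inequality (3.12) also holds for $\hat s,\hat w$. Using $\hat s=J^*\hat w$ and (3.11), we obtain

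$$\langle\eta,\hat s\rangle_x=\langle J\eta,\hat w+MJ\hat s\rangle\ge\frac\ell2\|\hat s\|_x^2+\Big(\frac{\mu\ell}2-C\Big)\|G\|\|\hat w\|.$$

For small $\rho_1$ this implies $\|\hat s\|_x\le\|\eta(x)\|_x$, and hence $\|x-\hat s\|<\rho$. We may therefore use (3.10):

$$V(x-\hat s)-V(x)\le\frac12\|\hat s\|_x^2\log\frac{\|G\|}{\|\hat s\|}+C\|\hat s\|^2-\Big(\frac{\mu\ell}2-C\Big)\|G\|\|\hat w\|.$$

The first term is at most $C\|G\|\|\hat w\|$, because $\log t\le t$ and $\|\hat s\|\le L\|\hat w\|$. The second term has the same bound by (3.13). After decreasing $\rho_1$, the right side is thus at most $-\lambda\|G\|\|w\|$. Finally, $\|w\|\ge\gamma\|H\|/L^2\ge\nu\|G\|$ for some $\nu>0$. □

We can now prove the main result.

**Theorem 3.11.** *Assume* (A), *and fix $\gamma\in(0,1]$. Consider sequences*

$$x_{k+1}=x_k-\lambda s_k,$$

*where $\lambda\in(0,1]$ and $s_k$ is $\gamma$-admissible at $x_k$. With $\gamma=\tau^2/m$, these include method* (1.5).

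(a) *Let $x^*$ be a stationary point and $\varepsilon>0$. There is $\delta>0$, independent of $\lambda$, such that every such sequence with $x_0\in U(x^*,\delta)$ remains in $D\cap U(x^*,\varepsilon)$ and converges to a local minimizer $\bar x$ of $\|F\|$. Moreover,*

$$F(\bar x)=F(x^*),\qquad\sum_k\|F(x_k)-F(x^*)\|^2<\infty.$$

(b) *For each compact $Q\subset D$ there is $\beta_0>0$ such that every such sequence with*

$$x_0\in Q,\qquad\|F'(x_0)^\dagger F(x_0)\|\le\beta_0$$

*remains in $D$ and converges to a local minimizer of $\|F\|$.*

(c) *Let $\mathcal L$ be a compact connected component of a sublevel set of $\|F\|$. There is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, every such sequence with $x_0\in\mathcal L$ remains in $D$ and converges to a local minimizer $\bar x$ with*

$$\|F(\bar x)\|=\min_{x\in\mathcal L}\|F(x)\|.$$

*Proof.* (a) Take $x^*=0$. We may assume that $\varepsilon<\rho_1$ and that all zeros of $G$ in $\overline{U(0,\varepsilon)}$ are stationary. By (3.9), the number

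$$b=\inf\{V(x):\varepsilon\le\|x\|<\rho\}$$

is positive. The set $\{x\in U(0,\rho):V(x)<b\}$ contains a ball $U(0,\delta)$ and lies in $U(0,\varepsilon)$. By Lemma 3.10, the iteration preserves this set. Thus every stationary point is Lyapunov stable.

Summing (3.16) gives $\sum_k\|G(x_k)\|^2<\infty$. A cluster point $\bar x$ of the sequence therefore satisfies $G(\bar x)=0$, so it is stationary. By what we have just proved, $\bar x$ is itself stable. The sequence comes arbitrarily close to $\bar x$, and hence converges to it. Proposition 3.5(a) shows that $\bar x$ is a local minimizer.

(b) Remove from $Q$ the balls $U(x^*,\delta)$ given by (a) for the stationary points $x^*\in Q$. On the remaining compact set, $\|H\|$ has a positive lower bound by Lemma 3.3. Since $\|H\|\le\|J\|\,\|J^\dagger F\|$, a small $\beta_0$ forces $x_0$ to lie in one of the balls.

(c) Let $\mathcal N$ be the union of the balls given by (a) for the stationary points in $\mathcal L$. On the compact set $\mathcal L\setminus\mathcal N$ we have $\|H\|\ge h_0$ for some $h_0>0$.

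We claim that admissible steps are bounded on this set. Fix a point $x'$ in it. For $x$ near $x'$, let $\Pi_x$ be the projection onto the span of the first $\operatorname{rank}F'(x')$ vectors $u_i$. Then $\|\Pi_xw\|\le C$. Continuity of $H$ gives $(I-\Pi_x)H(x)\to0$ as $x\to x'$. By (3.1),

$$\gamma\|H\|\|w\|\le C\|H\|+\|(I-\Pi_x)H\|\|w\|.$$

As $H(x')\ne0$, both $w$ and $s=J^*w$ are bounded near $x'$. Compactness proves the claim.

We also have $\langle F,Js\rangle=\langle H,Js\rangle\ge\|Js\|^2\ge\gamma^2h_0^2$. Taylor's formula now gives $\lambda_0>0$ such that, for $x\in\mathcal L\setminus\mathcal N$ and $0\le t\le\lambda_0$, the point $x-ts$ lies in $D$ and

$$\|F(x-ts)\|^2\le\|F(x)\|^2-t\gamma^2h_0^2.$$

The whole segment therefore stays in $\mathcal L$. So the sequence enters $\mathcal N$ after finitely many steps. Part (a) and Proposition 3.5(b) complete the proof. □

**Remark 3.12.** (i) Suppose that $D=\mathbb R^n$ and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Then any two points lie in a common compact component of some sublevel set. Every stationary point, and every limit in Theorem 3.11, is therefore a global solution of (1.1).

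(ii) The theorem also covers the Levenberg-Marquardt step $s=(J^*J+\alpha I)^{-1}J^*F$ with Hanke's rule [11] applied to $H$. This rule chooses $\alpha>0$ so that $\|H-Js\|=\theta\|H\|$, for a fixed $\theta\in(0,1)$. Here $H-Js=\alpha w$, so (3.1) holds with $\gamma=\min\{\theta,1-\theta\}$.

(iii) The numbers $\delta$, $\beta_0$ and $\lambda_0$ depend on $F$ through stratifications, and we do not compute them. In this respect the theorem gives less than the explicit criteria available for constant rank.

## 4. SPECIAL CASES AND APPLICATIONS

We begin with a case in which no truncation is needed.

**Corollary 4.1.** *Assume* (A). *If $\|F'(x)\|\,\|F'(x)^\dagger\|$ is bounded near a stationary point $x^*$, then Theorem* 3.11(a) *holds for the unmodified method* (1.2). *In particular, it holds at every stationary point when $\operatorname{rank}F'\le1$ on $D$.*

*Proof.* For small $\tau$, rule (1.4) discards nothing near $x^*$. □

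The first example shows that (A) allows a rank drop, a nonzero residual and nonzero curvature at the same solution.

**Example 4.2.** Let $0<a<2$ with $a\ne1$. Let $g\ne0$ be a polynomial map whose components are homogeneous of a common degree at least two. Put

$$F(x,y)=(\cos x-a,\ \sin x,\ g(y)),\qquad|x|<1,\quad y\in\mathbb R^{n-1}.$$

Euler's identity gives $g(y)\in\operatorname{Im}g'(y)$, so $r=(1-a\cos x)(\cos x,\sin x,0)$. Condition (1.3) holds with $\kappa=\sup_{|x|<1}|1-a\cos x|<1$. The origin is stationary, the rank drops to one there, and $\|F(0)\|=\|S\|=|1-a|$.

The next three examples concern the assumptions of Theorem 3.11(a).

**Example 4.3 (the truncation cannot be omitted).** Let

$$F(x,y)=(x,\ \arctan(y^3)+x^4y+x^2).$$

The Jacobian is invertible except at the origin, where $F=0$. So $r\equiv0$, and (A) holds with $\kappa=0$.

Method (1.2) sends $(t,0)$ to $(0,t^{-2})$. On the line $x=0$ it acts by

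$$y\mapsto y-\frac{(1+y^6)\arctan(y^3)}{3y^2},$$

which multiplies $|y|$ by at least $5/3$ when $|y|\ge2$. Hence (1.2) diverges from $(t,0)$ for every $0<t\le1/2$.

**Example 4.4 (a curvature bound cannot replace (1.3)).** At a stationary point of full column rank, the inequality

$$\|P(x)F(x^*)\|\le\kappa\|F(x)-F(x^*)\|,\qquad\kappa<1, \tag{4.1}$$

gives $\|S\|\le\kappa$, which is the classical criterion for local convergence [21]. It does not suffice at a singular point. Fix any $\kappa\in(0,1)$ and put

$$g(x,y)=x^3-(1+\kappa^2x^6)x^2y+\tfrac\kappa2xy^2,$$

$$F(x,y)=\big(g(x,y),\ g(y,x),\ 1+\kappa g(x,y)g(y,x)\big).$$

The image lies on the surface $z_3=1+\kappa z_1z_2$. On that surface $\|z\|^2\ge1+(1-\kappa)(z_1^2+z_2^2)$, so the origin is a global minimizer. The projection of $F(0)=(0,0,1)$ onto the tangent plane at $z$ has norm at most $\kappa(z_1^2+z_2^2)^{1/2}$. Thus (4.1) holds everywhere.

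For $t\ne0$,

$$F(t,0)=\begin{pmatrix}t^3\\0\\1\end{pmatrix},\qquad F'(t,0)=t^2\begin{pmatrix}3&-(1+\kappa^2t^6)\\0&\kappa/2\\0&\kappa^2t^3/2\end{pmatrix}.$$

Method (1.2) therefore sends $(t,0)$ to $\big(0,-2t/(1+\kappa^2t^6)\big)$, and it acts symmetrically on the other axis. These orbits alternate between the axes and are repelled from the origin, so they do not converge.

For $0<|t|\le1$ the orbits stay in a fixed bounded part of the axes, where the condition number of $F'$ is bounded. Hence (1.5), with $\lambda=1$ and small $\tau$, has the same orbits.

**Example 4.5 ($C^\infty$ smoothness is not enough).** Let $F(0)=0$ and

$$F(x)=\operatorname{sign}(x)|x|^{1/2}\exp\big(\sin(x^{-2})-x^{-2}\big)\qquad(x\ne0).$$

This function is $C^\infty$, and

$$\frac{F'(x)}{F(x)}=\frac1{2x}+\frac{2(1-\cos(x^{-2}))}{x^3}\ne0\qquad(x\ne0).$$

So (1.3) holds with $\kappa=0$. For $\lambda=1$ and every $\tau$, method (1.5) has the cycles $\pm(2\pi j)^{-1/2}$, $j\ge1$, which accumulate at the solution.

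Our last example shows why majorizing sequences cannot give Theorem 3.11.

**Example 4.6 (convergence with infinite length).** Let $F=(g,1)$, where

$$g(x,y)=y^3-2x^4y+2x^6.$$

Since $6g=xg_x+2yg_y$, we have $r\equiv(0,1)$, and (A) holds with $\kappa=0$. The rank is at most one, so Corollary 4.1 applies.

Put $z=x^2$, $u=y/x^2$, and

$$p=u^3-2u+2,\qquad q=12-8u,\qquad d=(p')^2+zq^2.$$

In these variables, (1.2) becomes

$$z_+=z\,(1-zpq/d)^2,\qquad u_+=\frac{u-pp'/d}{(1-zpq/d)^2}.$$

At $z=0$ the second formula is Newton's method for $p$, with its well-known attracting cycle $0\leftrightarrow1$. Choose small closed intervals $I_0$ and $I_1$ about these two points, each mapped into the interior of the other. On them, $pq/(p')^2$ lies between two positive constants.

For small $\bar z$, the set $(0,\bar z]\times(I_0\cup I_1)$ is therefore invariant. Along any orbit in it, $1/z_{k+1}-1/z_k$ lies between two positive constants. It follows that $z_k\asymp1/k$, so the iterates converge to the origin. However,

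$$|y_{k+1}-y_k|=z_k|pp'/d|\asymp1/k.$$

Thus the steps are not summable, for an open set of starting points that accumulates at the solution. The residual also increases at every second step, since $p(0)=2$ and $p(1)=1$.
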